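# How Much Linearity Does PAC Learning of Predictive State Representations Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial guarantees for reinforcement learning in Predictive State Representations (PSRs) rest on a regularity assumption: a known set of tests must detect every signed combination of histories that affects the future. We determine how far this assumption can be weakened. Call a system $(k,\alpha)$-regular if the tests detect, with margin $\alpha$, every such combination of at most $k$ histories. Order $k=2$ describes nonlinear PSRs, whose predictive state is a Lipschitz sufficient statistic. Orders above the rank $d$ describe linear PSRs.

For long horizons $H$, we show that the worst-case number of episodes needed to find an $\epsilon$-optimal policy is $(H/(\alpha\epsilon))^{\Theta(d/k)}$ when $d\ge 2k+6$, up to polynomial factors. Polynomial sample complexity is therefore possible exactly when $k=\Omega(d)$. For nonlinear PSRs the exponent is $d\pm O(1)$. The hard instances have four observations, and their tests miss at most one dimension of the system. The upper bound is attained by the CRANE algorithm of Zhan, Uehara, Sun and Lee, even though the tests need not form a core test set.

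## 1 Introduction

Exploration under partial observability is exponentially hard without structure (Krishnamurthy et al., 2016). PSRs (Littman et al., 2001) describe such structure through observable quantities. They summarize a history by the success probabilities of a set of future experiments, called tests.

Zhan et al. (2022) proved that PSRs can be learned with polynomially many episodes. They treat $d$ *core histories* as the states of the system and assume that the matrix of their predictions has a bounded pseudoinverse. Later work relaxed this assumption and sharpened the rates (Chen et al., 2023a; Liu et al., 2023). These guarantees still require the tests to control all linear combinations of histories.

The original idea of a PSR asks for much less. It asks that the predictions be a sufficient statistic, which is a statement about *pairs* of histories. Since low rank already limits how much there is to explore, one might hope that pairs suffice. This leads to our question:

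> *How many histories at a time must the regularity assumption compare?*

| Work | Combinations controlled | Lower bound | Upper bound |
|---|---|---|---|
| Zhan et al. (2022) | all | $1/(\alpha H)$ | polynomial |
| Chen et al. (2023a,b) | all | polynomial | polynomial |
| This work | $k$ histories | $R^{d/k-O(1)}$ | $R^{d/\lfloor (k+2)/4\rfloor+O(1)}$ |
| This work | two histories | $R^{d-O(1)}$ | $R^{d+O(1)}$ |

*Table 1. Here $R=H/(\alpha\epsilon)$. The last two rows show the dependence on $R$ for fixed $d$ and $k$. All lower bounds are capped by an exponential in $H$. Those of Chen et al. (2023b) concern revealing POMDPs.*

**Contributions.**

1. We prove a lower bound for every order $k$ of regularity, and show that CRANE matches it up to a constant factor in the exponent.

   **Theorem (Informal).** *Learning a $(k,\alpha)$-regular system of rank $d$ takes $(H/(\alpha\epsilon))^{\Theta(d/k)}$ episodes in the worst case. The sample complexity is polynomial if and only if $k=\Omega(d)$.*

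2. For nonlinear PSRs we determine the exponent up to an additive constant. Both this result and the threshold $k=\Omega(d)$ already hold for POMDPs with $4d$ states.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_j$ for the $j$-th coordinate vector. A vector is $k$-sparse if it has at most $k$ nonzero entries. For distributions $P,Q$, let $\mathsf H^2(P,Q)=\|\sqrt P-\sqrt Q\|_2^2$.

**Organization.** Section 2 defines regularity of order $k$, and Section 3 describes the hard instances. Section 4 states the results, which are proved in Sections 5 and 6. Section 7 gives examples. The appendices prove all lemmas.

### 1.1 Related Work

**Provably efficient RL for PSRs and POMDPs.** CRANE builds on the optimistic maximum likelihood method of Liu et al. (2022). Chen et al. (2023a) introduced B-stability and obtained the rate $\widetilde O(dAU^2H^2\log|\mathcal F|/(\alpha\epsilon)^2)$ for regular PSRs, in the notation of Section 2. Liu et al. (2023) and Huang et al. (2024) study the closely related well-conditioned PSRs. All of these PSR guarantees assume linear core tests.

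**Lower bounds.** The classical exponential lower bounds use combination locks in which two histories look alike but have different futures (Krishnamurthy et al., 2016; Jin et al., 2020). Regularity of order two already excludes this. Chen et al. (2023b) prove polynomial lower bounds for revealing POMDPs. We borrow the lock, and their use of an action that reveals information at the cost of the reward.

**Nonlinear representations and pairwise separation.** Rudary and Singh (2003) studied nonlinear PSRs as a representation. Pairwise separation permits learning when few states are reachable, as in POMDPs with deterministic transitions (Jin et al., 2020) and regular decision processes (Ronca and De Giacomo, 2021). Zhang et al. (2012) use the covering number of reachable beliefs as a complexity measure. Our condition is a one-sided analogue, for histories, of the restricted isometry property (Candès and Tao, 2005). We know of no earlier sample complexity bounds in terms of its order.

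## 2 Preliminaries

### 2.1 Predictive State Representations

An episode has $H$ steps. At step $h$ the agent sees $o_h\in\mathcal O$ and plays $a_h\in\mathcal A$. Both sets are finite, and $A=|\mathcal A|$. Rewards are known functions of $(o_h,a_h)$, and the total reward lies in $[0,1]$ in every model considered. A policy $\pi$ may depend on the whole history. It is $\epsilon$-optimal if its value satisfies $V^\pi\ge V^*-\epsilon$.

**Futures.** For a history $\tau=(o_1,a_1,\dots,o_h,a_h)$, let $\bar P(\tau)$ be the probability of its observations when its actions are forced. Let $\mathcal T_h$ be the set of length-$h$ histories with $\bar P(\tau)>0$. For $\tau\in\mathcal T_h$ and $\omega\in(\mathcal O\times\mathcal A)^{H-h}$, put
$$p_\tau(\omega)=\bar P(\tau\omega)/\bar P(\tau).$$
Everything conditioned on an unreachable history is defined to be zero. Then $p_\tau(o,a,\cdot)=P(o|\tau)\,p_{\tau oa}$ always holds.

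We measure functions of the future in the policy norm of Chen et al. (2023a):
$$\|X\|_\Pi=\max_\pi\sum_\omega\pi(\omega)|X(\omega)|=\sum_o\max_a\|X(o,a,\cdot)\|_\Pi. \tag{1}$$
Here $\pi(\omega)$ is the product of the action probabilities along $\omega$. Note that $\|p_\tau\|_\Pi=1$ for $\tau\in\mathcal T_h$.

**Tests.** A test at step $h$ is a sequence $(o_h,a_h,\dots,a_{h'-1},o_{h'})$ with $h\le h'\le H$. The learner knows sets of tests $\mathcal U_1,\dots,\mathcal U_H$, with $\mathcal U_H=\mathcal O$. Let $\mathcal U_{A,h}$ be the set of action sequences in $\mathcal U_h$, and let $U=\max_h|\mathcal U_{A,h}|$.

The *predictive state* of $\tau\in\mathcal T_h$ is $q_\tau=[P(u|\tau)]_{u\in\mathcal U_{h+1}}$, where the actions of $u$ are forced. Tests with the same action sequence are disjoint events, so
$$\Big\|\sum_\tau c_\tau q_\tau\Big\|_1\le U\Big\|\sum_\tau c_\tau p_\tau\Big\|_\Pi. \tag{2}$$

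The *rank* and the *test rank* of the system are
$$d=\max_{h<H}\dim\operatorname{span}\{p_\tau:\tau\in\mathcal T_h\},\qquad r=\max_{h<H}\dim\operatorname{span}\{q_\tau:\tau\in\mathcal T_h\}.$$
The tests are *core tests* if, at each step, $p_\tau$ is a linear function of $q_\tau$. We do not assume this.

### 2.2 Regularity of Order $k$

**Definition 1.** Let $k\ge2$ and $\alpha\in(0,1]$. A system is *$(k,\alpha)$-regular* if, for every $0\le h<H$ and every $k$-sparse $c\in\mathbb R^{\mathcal T_h}$,
$$\alpha\Big\|\sum_\tau c_\tau p_\tau\Big\|_\Pi\le\Big\|\sum_\tau c_\tau q_\tau\Big\|_1 .$$

Zhan et al. (2022, Assumption 1) require core tests and $\|K_h^\dagger\|_{1\to1}\le1/\alpha$. The columns of $K_h$ are the predictive states of core histories, which form a basis of $\operatorname{span}\{q_\tau\}$. The next lemma places their assumption at one end of our scale and nonlinear PSRs at the other.

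**Lemma 1.**

(a) *The assumption of Zhan et al. implies $(k,\alpha)$-regularity for every $k$.*

(b) *If a system is $(k,\alpha)$-regular for some $k>r$, then it is so for every $k$, and its tests are core tests.*

(c) *In a $(2,\alpha)$-regular system, $p_\tau$ is a $(1/\alpha)$-Lipschitz function of $q_\tau$. Conversely, suppose $p_\tau$ is a $\Lambda$-Lipschitz function of $q_\tau$, and each $\mathcal U_h$ contains all tests with some one action sequence. Then the system is $(2,\alpha)$-regular with $1/\alpha=1+\Lambda(1+U)$.*

### 2.3 Function Approximation

The learner has a finite class $\mathcal F$ of models that contains the true model $f^*$. An index $f$ marks the quantities of model $f$, and unmarked quantities belong to $f^*$.

We recall CRANE (Zhan et al., 2022). It starts from $\mathcal B^1=\mathcal F$ and repeats three steps for $t=1,\dots,K$.

1. Choose $(f^t,\pi^t)$ to maximize $V_f^\pi$ over $f\in\mathcal B^t$ and all policies $\pi$.
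2. For each $0\le h<H$ and $\mathbf a\in\mathcal U_{A,h+1}$, collect one episode with the policy $\pi^t[h,\mathbf a]$. This policy follows $\pi^t$ before step $h$, acts uniformly at step $h$ (if $h\ge1$), then plays $\mathbf a$, and acts uniformly afterwards.
3. Let $\mathcal B^{t+1}$ consist of the models whose log-likelihood on all data is within $\beta$ of the maximum.

The output is the uniform mixture of $\pi^1,\dots,\pi^K$. At most $KHU$ episodes are used.

## 3 Construction: Fingerprinted Locks

In an ordinary lock, the history that follows the password has the same predictive state as the wrong ones. We remove this violation of regularity by displaying a fingerprint of the actions played. The fingerprint separates histories. It teaches the agent nothing, because the agent already knows its own actions. The difficulty is to separate many histories, $k$ at a time, with dynamics of low rank.

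**Definition 2.** Let $z_x\in[-1,1]^\rho$ be given for all bit strings $x$ of length less than $n$. For $t<n$ and $c\in\mathbb R^{\{0,1\}^t}$, put
$$\bar c=\sum_xc_x,\qquad w(c)=\sum_xc_xz_x,\qquad \nu(c)=\max\{|\bar c|,\|w(c)\|_1\}.$$
The family is a *$(k,\eta)$-fingerprint* of length $n$ and dimension $\rho$ if, for every $t<n$:

- **(F1)** $\|\sum_xc_xz_{xy}\|_\infty\le2\nu(c)$ for every $c$ and every string $y$ with $t+|y|<n$.
- **(F2)** $\nu(c)\ge\eta\|c\|_\infty$ for every $k$-sparse $c$.

It is *Markov* if there is a time-inhomogeneous Markov chain on $\{\pm e_1,\dots,\pm e_\rho\}$, controlled by bits, whose mean after input $x$ is $z_x$.

**The lock.** Fix a fingerprint with $1\le n\le H-1$ and an accuracy $\epsilon\le1/4$. Put
$$B=\lfloor(H-1)/n\rfloor,\qquad\gamma=4\epsilon/B.$$
The first $Bn$ steps form $B$ stages of $n$ steps each. The actions are $0$, $1$ and $\mathsf{read}_1,\dots,\mathsf{read}_\rho$. The observations are $\mathsf{wait}$, $\mathsf{win}$, $\mathsf{beep}$ and $\mathsf{off}$. Observing $\mathsf{win}$ pays $1$, and nothing else pays.

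For a password $\theta\in\{0,1\}^n$, the model $f_\theta$ starts with $o_1=\mathsf{wait}$. After any observation other than $\mathsf{wait}$, all observations are $\mathsf{off}$. Suppose $o_h=\mathsf{wait}$, and let $x$ be the bits played so far in the current stage.

- **Reading.** If $a_h=\mathsf{read}_j$, then $o_{h+1}$ is $\mathsf{beep}$ with probability $(1+z_x(j))/2$, and $\mathsf{off}$ otherwise.
- **Typing.** If $a_h$ is a bit and $n\nmid h$, then $o_{h+1}=\mathsf{wait}$.
- **Completing a stage.** If $a_h$ is a bit and $n\mid h$, then $o_{h+1}=\mathsf{win}$ with probability $\gamma\mathbf 1\{xa_h=\theta\}$. Otherwise $o_{h+1}$ is $\mathsf{wait}$ if $h<Bn$, and $\mathsf{off}$ if $h=Bn$.

For $h<H$, the set $\mathcal U_h$ consists of all tests $(o,\mathsf{read}_j,o')$. Thus $A=\rho+2$ and $U=\rho$.

## 4 Main Result

Throughout, $R=H/(\alpha\epsilon)$.

**Theorem 1 (Lower bound).** *Let $k\ge2$, $d\ge2k+6$, $H\ge2$, $\alpha\in(0,1/2]$ and $\epsilon\in(0,1/4]$. Put*
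$$\lambda=\frac{d-6}{k}-1,\qquad L=64d^2\log_2R.$$
*Let $N$ be one of the following numbers, and suppose $N\ge2$:*
$$\text{(a) }(R/L)^{\lambda};\qquad\text{(b) }(R/L^{2k})^{\lambda};\qquad\text{(c) }(R/L)^{d-4},\text{ when }k=2.$$
*There is a class of at most $2^H$ models, each $(k,\alpha)$-regular and of rank at most $d$, with common tests and rewards, $|\mathcal O|=4$ and $A,U\le d$, for which the following holds. If an algorithm uses at most $T$ episodes and returns an $\epsilon$-optimal policy with probability at least $1/2$ in every model of the class, then*
$$T\ge\tfrac14\min\{2^H,N\}-4.$$
*In cases (b) and (c), the models are POMDPs with at most $4d$ states.*

For example, take $\alpha=1/2$, $\epsilon=1/4$ and $H=d^3$. For large $d$, case (a) gives $T\ge d^{\Omega(d/k)}$, although every parameter of the problem is polynomial in $d$.

**Theorem 2 (Upper bound).** *Suppose every model in $\mathcal F$ is $(k,\alpha)$-regular, and $f^*$ has rank at most $d$ and test rank at most $r$. Let $\epsilon,\delta\in(0,1)$, and put*
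$$m=\Big\lfloor\frac{k+2}4\Big\rfloor,\qquad D=m\cdot\min\Big\{(9mUR)^{d/m},\ (9mU^2R/\alpha)^{r/m}\Big\}.$$
*Run CRANE with $\beta=\ln(2|\mathcal F|/\delta)$ and*
$$K\ge12800\,kD\,A^2U^2R^2\,\ln(2K|\mathcal F|/\delta).$$
*Then its output is $\epsilon$-optimal with probability at least $1-\delta$.*

The bound does not depend on $|\mathcal O|$. Its second form depends only on the test rank, so it also covers systems of exponentially large rank.

**Corollary 1 (Threshold).** *Let $k(d)\ge2$ be any integer function. Consider learning with a finite realizable class of $(k(d),\alpha)$-regular models of rank at most $d$, with success probability $1/2$. A sample complexity polynomial in $d,A,U,H,1/\alpha,1/\epsilon,\log|\mathcal F|$ is achievable if and only if $\inf_dk(d)/d>0$. The same is true for POMDPs with four observations and at most $4d$ states.*

*Proof.* Suppose the infimum is positive. Apply Theorem 2 with $k=\min\{k(d),d+1\}$. Since $k/5\le m\le k$, the exponent $d/m$ is bounded and $D$ is polynomial.

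Suppose the infimum is zero. Since $\lambda\ge d/k-4$, we can fix $d$ with $\lambda$ as large as we wish. Take $\alpha=1/2$, $\epsilon=1/4$ and $H\to\infty$ in Theorem 1(b). Then $T\ge H^{\lambda-o(1)}$, while $\log_2|\mathcal F|\le H$ and the other parameters are constant. ∎

In the regime of this last argument, the theorems place the optimal exponent of $H$ between $d/k-4$ and $d/m+4$. For $k=2$, they place it between $d-4$ and $d+4$.

**Proof techniques.** The fingerprints are products of random matrices. Strings share factors, so the vectors $z_x$ are strongly dependent. We control them through a negative moment, which Newton's shell theorem lets us carry through each step.

For the upper bound, the operator products used in earlier analyses do not exist, because predictive states do not evolve linearly. We instead express each history through $\lfloor k/2\rfloor$ others. Two consecutive expressions then involve at most $k$ histories, so regularity applies to their difference.

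**Comparison with existing works on PSRs.** Theorem 2 of Zhan et al. (2022) shows that the margin $\alpha$ cannot be dropped. Theorem 1 keeps $\alpha$ constant and shows that the order of regularity cannot be reduced by more than a constant factor. Theorem 2 shows that any constant factor can be saved. For $k\le r$, it covers classes outside the existing core-test guarantees (Section 7.1). For $k>r$, the rate of Chen et al. (2023a) is sharper than ours.

## 5 Proof of Theorem 1

We show that a fingerprint makes the lock regular, that the lock remains hard, and that long fingerprints exist. The lemmas are proved in Appendix B.

### 5.1 Step 1: Verify Regularity

**Lemma 2.** *Let $\alpha\le1/2$. If the lock uses a $(k,\eta)$-fingerprint with $\eta\ge32n/R$, then every $f_\theta$ is $(k,\alpha)$-regular. Its rank is at most $\rho+4$ and exceeds its test rank by at most one. If the fingerprint is Markov, then $f_\theta$ is a POMDP with $4\rho+3$ states.*

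### 5.2 Step 2: Bound the Information

**Lemma 3.** *If an algorithm uses at most $T$ episodes and is $\epsilon$-optimal with probability at least $1/2$ in every $f_\theta$, then $T\ge2^{n-1}-4$.*

### 5.3 Step 3: Construct the Fingerprints

Fix $v_0\ge0$ and $v_1>0$ with $v_0+v_1\le1$. Let $Q_{t,a}$, for $t\ge1$ and $a\in\{0,1\}$, be independent Haar-distributed $\rho\times\rho$ orthogonal matrices. Define
$$z_\emptyset=e_1,\qquad z_{xa}=(v_0I+v_1Q_{|x|+1,a})\,z_x,\qquad\zeta=v_1^{k-1}\max\{v_0,v_1\}^n. \tag{3}$$

**Lemma 4.** *Suppose $\lambda=(\rho-2)/k-1\ge1$ and $2^n\le(\zeta^2/(20k\eta))^\lambda$. Then (3) is a $(k,\eta)$-fingerprint of length $n$ with positive probability. It is Markov if $v_0+v_1\sqrt\rho\le1$.*

For pairs, an explicit construction does better.

**Lemma 5.** *For all $n,\rho\ge1$, there is a Markov $(2,\eta)$-fingerprint of length $n$ and dimension $\rho$ with $\eta=2^{-n/\rho}/(2\rho)$.*

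### 5.4 Step 4: Choose the Parameters

Put $\rho=d-4$, $n=\min\{H-1,\lfloor\log_2N\rfloor\}$ and $\eta=32n/R$. Then $2^{n-1}\ge\frac14\min\{2^H,N\}$. By Lemmas 2 and 3, it suffices to find a $(k,\eta)$-fingerprint of length $n$, which must be Markov in cases (b) and (c).

In cases (a) and (b) we have $\lambda\ge1$ and $kn\le k\lambda\log_2R\le d\log_2R$. Since $d\ge10$, this gives $640kn\le L$. The hypothesis of Lemma 4 therefore follows from
$$N\le(\zeta^2R/L)^\lambda. \tag{4}$$

**Case (a).** Take $(v_0,v_1)=(0,1)$. Then $\zeta=1$, and (4) holds.

**Case (b).** Take $v_0=1-1/(2n)$ and $v_1=1/(2n\sqrt\rho)$, so the fingerprint is Markov. We have $v_0^n\ge1/2$ and $1/v_1\le L/64$. Hence $1/\zeta\le L^{k-1}$, and (4) holds.

**Case (c).** Here $n\le\rho\log_2R$, so $64n\rho\le L$. Then $2^{n/\rho}\le R/L\le R/(64n\rho)$. Lemma 5 gives a fingerprint with separation $2^{-n/\rho}/(2\rho)\ge32n/R$. ∎

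## 6 Proof of Theorem 2

Put $s=\lfloor k/2\rfloor$, so that $m=\lceil s/2\rceil$. The lemmas are proved in Appendix C.

### 6.1 Step 1: Prove Optimism and Bound the Local Errors

For $f\in\mathcal F$ and $\tau\in\mathcal T_h$, define
$$\varepsilon_f(\tau)=\|q^f_\tau-q_\tau\|_1,\qquad g_f(\tau)=\sum_o\max_a\big\|P_f(o|\tau)q^f_{\tau oa}-P(o|\tau)q_{\tau oa}\big\|_1 .$$
At $h=H-1$, we instead set $g_f=\varepsilon_f$. The *local error* is $\ell_f=\varepsilon_f+g_f$. Predictive states have $\ell_1$-norm at most $U$, so $\ell_f\le4U$.

**Lemma 6.** *With probability at least $1-\delta$, for all $t\in[K]$ and $0\le h<H$, we have $f^*\in\mathcal B^t$ and*
$$\sum_{j<t}\mathbb E^{\pi^j}\big[\ell_{f^t}(\tau_h)^2\big]\le\Gamma:=192A^2U\beta .$$

### 6.2 Step 2: Decompose the Performance Difference

A *sketch* at level $h$ is an $s$-sparse vector $c\in\{-1,0,1\}^{\mathcal T_h}$. Its error at $\tau\in\mathcal T_h$ is
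$$\operatorname{err}(\tau,c)=\Big\|p_\tau-\sum_\sigma c_\sigma p_\sigma\Big\|_\Pi.$$
For a function $\ell\ge0$ on $\mathcal T_h$, define
$$\bar\ell(\tau)=\min_{\text{sketches }c}\Big\{\sum_\sigma|c_\sigma|\,\ell(\sigma)+2U\operatorname{err}(\tau,c)\Big\}. \tag{5}$$
Thus $\bar\ell(\tau)$ is small if $\tau$ is nearly a short signed sum of histories at which $\ell$ is small. Also $\bar\ell\le\ell$, since $\tau$ is a sketch of itself.

**Lemma 7.** *If $f$ is $(k,\alpha)$-regular, then for every policy $\pi$ the trajectory distributions satisfy*
$$\|P_f^\pi-P^\pi\|_1\le\frac1\alpha\sum_{h=0}^{H-1}\mathbb E^\pi\big[\bar\ell_f(\tau_h)\big].$$

The factor $1/\alpha$ does not compound over the horizon.

### 6.3 Step 3: Count the New Histories

Let $\xi\in(0,1)$. A set $X\subseteq\mathcal T_h$ *represents* $\tau$ if some sketch supported on $X$ has error at most $\xi$ at $\tau$. Let $D(\xi)$ be the largest length, over all $h$, of a sequence in $\mathcal T_h$ in which no term is represented by its predecessors.

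**Lemma 8.** $D(\xi)\le m\cdot\min\big\{(1+2m/\xi)^{d/m},\ (1+2mU/(\alpha\xi))^{r/m}\big\}$.

**Lemma 9.** *Let $\mu_1,\dots,\mu_K$ be distributions on $\mathcal T_h$. Let $\ell_1,\dots,\ell_K:\mathcal T_h\to[0,4U]$ satisfy $\sum_{j<t}\mathbb E_{\mu_j}\ell_t^2\le\Gamma$ for all $t$. If $D\ge D(\xi)$, then*
$$\sum_{t=1}^K\mathbb E_{\mu_t}\bar\ell_t\le4UD+2UK\xi+2\sqrt{sDK\,(2\Gamma+16U^2\ln K)} .$$

### 6.4 Step 4: Combine the Bounds

Take $\xi=1/(4UR)$. By Lemma 8, $D(\xi)$ is at most the number $D$ in Theorem 2. Fix a run in which the event of Lemma 6 holds. By optimism,
$$V^*-V^{\pi^t}\le V^{\pi^t}_{f^t}-V^{\pi^t}\le\|P^{\pi^t}_{f^t}-P^{\pi^t}\|_1.$$

Apply Lemma 7. Then apply Lemma 9 at each level, with $\ell_t=\ell_{f^t}$ and with $\mu_t$ the law of $\tau_h$ under $\pi^t$. Writing $\iota=\beta+\ln K$, we have $2\Gamma+16U^2\ln K\le384A^2U^2\iota$. Since $H/\alpha=\epsilon R$,
$$\frac1K\sum_{t=1}^K\big(V^*-V^{\pi^t}\big)\le\epsilon\left(\frac{4URD}K+\frac12+40AUR\sqrt{\frac{sD\iota}K}\right).$$
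By the choice of $K$, the first and third terms in parentheses are each at most $1/4$. ∎

## 7 Examples

### 7.1 A Learnable Class without Small Core Test Sets

Let $H\ge3$, and let the first observation be a uniform $b\in\{-1,0,1\}$. The actions are $0$, $1$ and $\mathsf{read}$. The agent sees $\mathsf{wait}$ while it types a password $\theta\in\{0,1\}^{H-1}$. A wrong bit gives $\mathsf{off}$. Reading gives $\mathsf{beep}$ with probability $(1+b)/2$, and $\mathsf{off}$ otherwise. Both $\mathsf{beep}$ and $\mathsf{off}$ are followed by $\mathsf{off}$. After the full password, $o_H$ is $\mathsf{win}$ if $b=0$, and $\mathsf{off}$ otherwise.

The rank is at most $5$. Use the tests $(o,\mathsf{read},o')$ before step $H$, so that $U=1$. For two histories that are still typing and have $b\ne b'$,
$$\|cq+c'q'\|_1=\max\{|c+c'|,|cb+c'b'|\}\ge(|c|+|c'|)/3.$$
For every other pair, the two norms in Definition 1 agree. The class is therefore $(2,1/3)$-regular, and Theorem 2 gives a polynomial bound.

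**Comparison with Chen et al. (2023a) and Liu et al. (2023).** Let $p_b$ be the future of the history $(b,\theta_1)$. The combination $p_{-1}-2p_0+p_1$ is nonzero, and only tests with action sequence $\theta_{2:H-1}$ detect it. Any core test set common to the class thus has at least $2^{H-2}$ action sequences, and their PSR guarantees depend polynomially on this number.

### 7.2 Systems with Separated States

Suppose $\mathcal U_h=\mathcal O$ and each level has at most $S$ distinct futures $p_\tau$. Suppose also that histories with distinct futures have predictive states at $\ell_1$-distance at least $\Delta$. Lemma 1(c) gives regularity of order two with $1/\alpha=1+4/\Delta$, and clearly $D(\xi)\le S$. Section 6.4 then shows that CRANE needs only $\widetilde O(SA^2H^3\log|\mathcal F|/(\Delta\epsilon)^2)$ episodes.

**Comparison with Jin et al. (2020).** This setting includes POMDPs with a fixed initial state, deterministic transitions and separated emissions. For those, Jin et al. give an algorithm that is also computationally efficient. Theorem 1(c) shows that pairwise regularity stops being sufficient once the latent transitions are random.

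### 7.3 Sparse Combinations of Latent States

One could instead weaken the revealing condition by asking that any $k$ columns of the emission matrix $\mathbb O$ be well conditioned. This fails even for $k=S-1$.

Place an even number $S\ge4$ of states on a cycle, and let state $i$ emit $i$ or $i+1$ with equal probability. If $c$ has a zero entry, then $\|c\|_\infty\le\sum_i|c_i+c_{i+1}|=2\|\mathbb Oc\|_1$. So any $S-1$ columns are well conditioned.

Start in a uniform even state. Move to a uniform even state if the current state is even and the action matches a secret bit. Otherwise move to a uniform odd state. The last step reveals the state and pays $1$ if it is even. All earlier observations are independent and uniform, so this is an ordinary lock and needs $\Omega(2^H)$ episodes.

The threshold of Corollary 1 is thus a property of histories and has no counterpart for emission columns. This supports the suggestion of Zhan et al. (2022) that the core matrix is the more intrinsic object.

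## 8 Conclusion

Regularity for a constant fraction of $d$ histories at a time is necessary and sufficient for polynomial sample complexity. Below this threshold, the cost grows as $(H/(\alpha\epsilon))^{\Theta(d/k)}$.

For general $k$, our exponents differ by a factor of about four. One factor of two is the gap between random coding and sphere packing. The other comes from comparing two sketches at once. We leave the exact constant open, and we do not address computation.

## Appendix A. Proof of Lemma 1

(a) Let $\tau^1,\tau^2,\dots$ be the core histories, and put $v=K_h^\dagger\sum c_\tau q_\tau$. Then $\sum c_\tau q_\tau=\sum_iv_iq_{\tau^i}$. The tests are core tests, so the same identity holds with $p$ in place of $q$. Hence $\|\sum c_\tau p_\tau\|_\Pi\le\|v\|_1\le\|\sum c_\tau q_\tau\|_1/\alpha$.

(b) Choose at most $r$ histories whose predictive states form a basis of $\operatorname{span}\{q_\tau\}$. Expanding any $q_\tau$ in this basis gives a relation among at most $r+1\le k$ histories. By regularity, the same relation holds among their futures. Thus $p_\tau$ is linear in $q_\tau$. Moreover, any combination can be rewritten on the basis histories without changing either side of Definition 1.

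(c) For the first claim, take the coefficients $(1,-1)$. For the converse, put $E=\|cq+c'q'\|_1$. Summing over the complete family of tests gives $|c+c'|\le E$. Hence $|c'|\,\|q'-q\|_1\le E+U|c+c'|\le(1+U)E$, and
$$\|cp+c'p'\|_\Pi\le|c+c'|+|c'|\,\|p'-p\|_\Pi\le\big(1+\Lambda(1+U)\big)E.\qquad∎$$

## Appendix B. Proofs of Lemmas in Section 5

### B.1 Proof of Lemma 2

Fix a level $h$ and a linear combination of histories in $\mathcal T_h$. Let $X$ and $Y$ be the corresponding combinations of the $p_\tau$ and the $q_\tau$. Let $b_o$ be the corresponding combination of the probabilities $P(o|\tau)$.

**Levels with $n\mid h$ or $h\ge Bn$.** Given $o_{h+1}$, the rest of the future does not depend on the history. So $\|X\|_\Pi=\sum_o|b_o|\le\|Y\|_1$. At this level, the rank and the test rank are equal and at most $4$.

**Other levels.** Put $t=h\bmod n$, and note that $h+1<H$. Call a history *live* if its next observation is surely $\mathsf{wait}$. Every other history emits $\mathsf{beep}$ or $\mathsf{off}$ next, and $\mathsf{off}$ afterwards.

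The future of a live history depends only on its current string $x\in\{0,1\}^t$. Let $c_x$ be the total coefficient of the live histories with string $x$, and write $w=w(c)$. Let $X_{\rm live}$ be their contribution to $X$, and put $b=|b_{\mathsf{beep}}|+|b_{\mathsf{off}}|$. We use (1) and the identity $\frac12|\bar c+w_j|+\frac12|\bar c-w_j|=\max\{|\bar c|,|w_j|\}$ to get
$$\|X\|_\Pi=\|X_{\rm live}\|_\Pi+b,\qquad\|Y\|_1=\sum_{j=1}^\rho\max\{|\bar c|,|w_j|\}+\rho b\ge\nu(c)+b. \tag{6}$$

From a live history, a deterministic policy types a fixed string $y$, and either reads or completes the stage. If it then plays $\mathsf{read}_j$, its value in (1) is
$$\max\Big\{|\bar c|,\Big|\sum_xc_xz_{xy}(j)\Big|\Big\}\le2\nu(c),$$
by (F1). If $y$ completes the stage, its value is $|\gamma c_*|+|\bar c-\gamma c_*|$. Here $c_*=c_{\theta_{1:t}}$ if $y=\theta_{t+1:n}$, and $c_*=0$ otherwise. Therefore
$$\|X_{\rm live}\|_\Pi\le\max\big\{2\nu(c),\ \nu(c)+2\gamma|c_{\theta_{1:t}}|\big\}. \tag{7}$$

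If the original combination is $k$-sparse, so is $c$. Then (F2) gives $|c_{\theta_{1:t}}|\le\nu(c)/\eta$. Since $2Bn\ge(B+1)n\ge H$,
$$\frac{2\gamma}\eta\le\frac{8\epsilon}B\cdot\frac R{32n}=\frac H{4\alpha Bn}\le\frac1{2\alpha}.$$
As $\alpha\le1/2$, the right side of (7) is at most $\nu(c)/\alpha$. Together with (6), this proves regularity.

For an arbitrary combination, (6) and (7) show that $X=0$ whenever the $\rho+4$ linear forms $w_1,\dots,w_\rho,\bar c,b_{\mathsf{beep}},b_{\mathsf{off}},c_{\theta_{1:t}}$ vanish. All but the last vanish when $Y=0$. This proves both claims about the rank.

**The POMDP.** Use $4\rho$ states that emit $\mathsf{wait}$. Each consists of a state $Z\in\{\pm e_j\}$ of the Markov chain and a flag recording whether the current stage has matched $\theta$ so far. Add one state for each of the other three observations. Both $Z$ and the flag are reinitialized at the start of each stage.

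The action $\mathsf{read}_j$ leads to the $\mathsf{beep}$ state with probability $(1+Z(j))/2$. Earlier observations carry no information about $Z$, so its conditional mean is $z_x$. The flag and the last bit of a stage determine the probability of $\mathsf{win}$. This POMDP generates $f_\theta$. ∎

### B.2 Proof of Lemma 3

Let $f_0$ be the lock with $\gamma$ replaced by $0$. It does not depend on $\theta$. In a run on $f_0$, let $C_\theta$ count the completed stages in which the agent typed $\theta$. Then $\sum_\theta C_\theta\le BT$.

Couple the runs on $f_0$ and $f_\theta$ by sharing all randomness and attaching an independent coin of bias $\gamma$ to each stage. The runs differ only if the coin lands heads in a stage counted by $C_\theta$. This has probability at most $\gamma\,\mathbb E_0C_\theta$. Summed over $\theta$, these probabilities are at most $\gamma BT=4\epsilon T\le T$.

The same coupling for a single episode gives $\sum_\theta V^\pi_{f_\theta}\le4\epsilon$ for every policy $\pi$. Typing $\theta$ in every stage earns
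$$1-(1-\gamma)^B\ge1-e^{-4\epsilon}\ge2\epsilon.$$
So an $\epsilon$-optimal policy has value at least $\epsilon$, and one policy is $\epsilon$-optimal for at most four passwords. The success probabilities therefore sum to at most $T+4$. By assumption, they sum to at least $2^{n-1}$. ∎

### B.3 Proof of Lemma 4

Encoding a string by a product of rotations is an idea from quantum finite automata (Ambainis and Freivalds, 1998). To analyze $k$ strings at once we use Newton's theorem (Lieb and Loss, 2001, Theorem 9.7). It states that if $\rho\ge3$ and $W$ is uniform on the sphere of radius $\varrho>0$ about the origin of $\mathbb R^\rho$, then for every $y\in\mathbb R^\rho$,
$$\mathbb E\|y+W\|_2^{2-\rho}=\max\{\varrho,\|y\|_2\}^{2-\rho}. \tag{8}$$

Write $M_{t,a}=v_0I+v_1Q_{t,a}$. These matrices have spectral norm at most $1$. Hence $\|z_x\|_2\le1$ and $\|\sum_xc_xz_{xy}\|_\infty\le\|w(c)\|_2\le\nu(c)$, which gives (F1).

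**A negative moment.** Put $v=\max\{v_0,v_1\}$. We claim that if $c\in\mathbb R^{\{0,1\}^t}$ has exactly $j\ge1$ nonzero entries, then
$$\mathbb E\|w(c)\|_2^{2-\rho}\le\big(v_1^{j-1}v^t\|c\|_\infty\big)^{2-\rho}. \tag{9}$$
This is an equality for $t=0$. For $t\ge1$, define $c^a_x=c_{xa}$, and choose $a$ with $\|c^a\|_\infty=\|c\|_\infty$. Then
$$w(c)=\big[v_0w(c^a)+M_{t,1-a}w(c^{1-a})\big]+v_1Q_{t,a}w(c^a).$$
Condition on all matrices except $Q_{t,a}$. The bracket is then fixed. The last term is uniform on a sphere of radius $v_1\|w(c^a)\|_2$, which is almost surely positive by induction. We apply (8) in two cases.

- If $c^{1-a}=0$, the conditional moment equals $(v\|w(c^a)\|_2)^{2-\rho}$, and $c^a$ has $j$ nonzero entries.
- Otherwise it is at most $(v_1\|w(c^a)\|_2)^{2-\rho}$, and $c^a$ has at most $j-1$ nonzero entries.

In both cases (9) follows from the induction hypothesis, since $v_1,v\le1$.

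**A union bound.** By (9) and Markov's inequality, every fixed $k$-sparse $c$ with $\|c\|_\infty=1$ satisfies
$$\Pr\big(\|w(c)\|_2\le2\eta\big)\le(2\eta/\zeta)^{\rho-2}.$$

The hypothesis implies $\eta\le1$. Put $G=\lceil k/\eta\rceil$, so that $2G+1\le5k/\eta$. Consider the vectors $c$ as above whose entries are multiples of $1/G$. Over all $t<n$, there are fewer than $(2^n\cdot5k/\eta)^k$ of them. Since $\rho-2=k(\lambda+1)$ and $\lambda\ge1$, the probability that one of them has $\|w(c)\|_2\le2\eta$ is less than
$$\left[2^n\,\frac{10k}\zeta\Big(\frac{2\eta}\zeta\Big)^{\lambda}\right]^k\le\left[2^n\Big(\frac{20k\eta}{\zeta^2}\Big)^\lambda\right]^k\le1.$$

Fix matrices for which none of them does. Take any $k$-sparse $c$ with $\|c\|_\infty=1$, and round its entries to the nearest multiples of $1/G$. Rounding preserves $k$-sparsity and $\|c\|_\infty$, and moves $w(c)$ by at most $\eta$. So $\nu(c)\ge\|w(c)\|_2\ge\eta$, and (F2) follows by scaling.

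**The Markov property.** If $v_0+v_1\sqrt\rho\le1$, then $\|M_{t,a}e_j\|_1\le1$. So each $M_{t,a}(\pm e_j)$ is a convex combination of the points $\pm e_i$. Use its weights as transition probabilities, and start the chain at $e_1$. ∎

### B.4 Proof of Lemma 5

Start the chain uniformly on $\{\pm e_1,\dots,\pm e_\rho\}$. At position $t$, let $j\in[\rho]$ satisfy $j\equiv t\pmod\rho$. If the input bit is $a$ and the chain is at $\pm e_j$, set it to $(-1)^ae_j$ with probability $1/2$. In all other cases it stays where it is. Its mean therefore changes only in coordinate $j$, by
$$z_{xa}(j)=\tfrac12\big(z_x(j)+(-1)^a/\rho\big).$$

For fixed $t$, $y$ and $j$, this gives $z_{xy}(j)=\kappa z_x(j)+\kappa'$, where $|\kappa|,|\kappa'|\le1$ do not depend on $x$. So (F1) holds.

Next, $\rho z_x(j)=\sum_{i=1}^l\pm2^{-i}$. The signs record the $l\le n/\rho+1$ bits of $x$ at positions congruent to $j$. Distinct sign patterns give sums at least $2^{1-l}$ apart. So distinct strings $x,x'$ of equal length satisfy $|z_x(j)-z_{x'}(j)|\ge2^{-n/\rho}/\rho$ for some $j$.

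If $c$ is supported on $\{x,x'\}$, then $c_x(z_x-z_{x'})=w(c)-\bar c\,z_{x'}$. Hence $|c_x|\,2^{-n/\rho}/\rho\le2\nu(c)$, and likewise for $c_{x'}$. If $c$ is $1$-sparse, then $\nu(c)\ge\|c\|_\infty$. This proves (F2). ∎

## Appendix C. Proofs of Lemmas in Section 6

### C.1 Proof of Lemma 6

The likelihood argument is standard (see Liu et al., 2022; Chen et al., 2023a). Let $\Lambda_f$ be the running log-likelihood ratio of $f$ to $f^*$. Let $S_f$ be the running sum of $\mathsf H^2(P^\pi_f,P^\pi)$ over the executed policies $\pi$.

Both $e^{\Lambda_f}$ and $e^{(\Lambda_f+S_f)/2}$ are nonnegative supermartingales started at $1$. For the second, use $\mathbb E_P\sqrt{Q/P}=1-\mathsf H^2(P,Q)/2$. By Ville's inequality and a union bound, with probability at least $1-\delta$ all of them stay below $e^\beta$. The first family then gives $f^*\in\mathcal B^t$. Every $f\in\mathcal B^t$ has $\Lambda_f\ge-\beta$, so the second gives
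$$S_{f^t}\le3\beta\quad\text{at the start of iteration }t. \tag{10}$$

For joint laws $P,Q$ of a pair $(x,y)$, the triangle inequality gives
$$\sqrt{P(x)}\,\big\|\sqrt{P(\cdot|x)}-\sqrt{Q(\cdot|x)}\big\|_2\le\big\|\sqrt{P(x,\cdot)}-\sqrt{Q(x,\cdot)}\big\|_2+\big|\sqrt{P(x)}-\sqrt{Q(x)}\big|.$$
The second term on the right is at most the first. Also $\|\mu-\mu'\|_1\le2\|\sqrt\mu-\sqrt{\mu'}\|_2$ for subprobability vectors. Hence
$$\mathbb E_{x\sim P}\|P(\cdot|x)-Q(\cdot|x)\|_1^2\le16\,\mathsf H^2(P,Q). \tag{11}$$
This remains valid with our convention that $Q(\cdot|x)=0$ when $Q(x)=0$.

Fix $f$ and $\pi$, and put $J_h=\sum_{\mathbf a\in\mathcal U_{A,h+1}}\mathsf H^2(P_f^{\pi[h,\mathbf a]},P^{\pi[h,\mathbf a]})$.

The error $\varepsilon_f(\tau_h)$ is at most the sum, over $\mathbf a$, of the $\ell_1$-distances between the two conditional laws given $\tau_h$ under $\pi[h,\mathbf a]$. The law of $\tau_h$ under $\pi$ is at most $A$ times its law under $\pi[h,\mathbf a]$. By Cauchy–Schwarz and (11),
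$$\mathbb E^\pi\varepsilon_f(\tau_h)^2\le16AUJ_h.$$

Now let $h\le H-2$. Under $\pi[h+1,\mathbf a]$, the history $\tau_h$ has the same law as under $\pi$. For a test $u$ with action sequence $\mathbf a$, the conditional probability of $(o,a,u)$ is $P(o|\tau_h)q_{\tau_hoa}(u)/A$. So $g_f(\tau_h)$ is at most $A$ times the sum over $\mathbf a$ of the conditional $\ell_1$-distances, and
$$\mathbb E^\pi g_f(\tau_h)^2\le16A^2UJ_{h+1}.$$

At every level, these bounds give $\mathbb E^\pi\ell_f(\tau_h)^2\le64A^2U\sum_{h'}J_{h'}$. Sum over $\pi=\pi^1,\dots,\pi^{t-1}$ with $f=f^t$, and use (10). ∎

### C.2 Proof of Lemma 7

For each $\tau\in\mathcal T_h$, fix a sketch $c^\tau$ attaining (5) for $\ell_f$, and write $\operatorname{err}(\tau)=\operatorname{err}(\tau,c^\tau)$. Evaluate this sketch in the model $f$:
$$\Phi_\tau=\sum_\sigma c^\tau_\sigma\,p^f_\sigma.$$
For $\tau$ unreachable in $f^*$, put $c^\tau=0$, $\Phi_\tau=0$ and $\operatorname{err}(\tau)=0$.

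Define signed functions of complete trajectories by $W_h(\tau_h\omega)=\bar P(\tau_h)\Phi_{\tau_h}(\omega)$. Put $\|W\|_\pi=\sum_{\tau_H}\pi(\tau_H)|W(\tau_H)|$. We must bound $\|\bar P_f-\bar P\|_\pi$, and we do so along the chain $\bar P_f,W_0,\dots,W_{H-1},\bar P$.

**The two ends.** Level $0$ contains only the empty history, so
$$\|\bar P_f-W_0\|_\pi=|1-c^\emptyset_\emptyset|=\operatorname{err}(\emptyset). \tag{12}$$
At level $H-1$ we have $\|p^f_\sigma-p_\sigma\|_\Pi=g_f(\sigma)$, because $\mathcal U_H=\mathcal O$. Thus
$$\|W_{H-1}-\bar P\|_\pi\le\mathbb E^\pi\Big[\sum_\sigma|c^{\tau_{H-1}}_\sigma|\,g_f(\sigma)+\operatorname{err}(\tau_{H-1})\Big]. \tag{13}$$

**One step.** For $h\le H-2$,
$$\|W_h-W_{h+1}\|_\pi\le\mathbb E^\pi\sum_{o,a}\pi(a|\tau_h,o)\,\|X_{\tau_h,o,a}\|_\Pi,$$
where
$$X_{\tau,o,a}=\sum_\sigma c^\tau_\sigma P_f(o|\sigma)\,p^f_{\sigma oa}-P(o|\tau)\sum_{\sigma'}c^{\tau oa}_{\sigma'}\,p^f_{\sigma'}.$$
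This is a combination of at most $2s\le k$ futures of $f$ at level $h+1$. By the regularity of $f$, $\alpha\|X_{\tau,o,a}\|_\Pi$ is at most the $\ell_1$-norm of the same combination of the $q^f$. The triangle inequality then gives
$$\begin{aligned}
\alpha\|X_{\tau,o,a}\|_\Pi\le{}&\sum_\sigma|c^\tau_\sigma|\,\big\|P_f(o|\sigma)q^f_{\sigma oa}-P(o|\sigma)q_{\sigma oa}\big\|_1\\
&+\Big\|\sum_\sigma c^\tau_\sigma P(o|\sigma)q_{\sigma oa}-P(o|\tau)q_{\tau oa}\Big\|_1\\
&+P(o|\tau)\Big\|q_{\tau oa}-\sum_{\sigma'}c^{\tau oa}_{\sigma'}q_{\sigma'}\Big\|_1\\
&+P(o|\tau)\sum_{\sigma'}|c^{\tau oa}_{\sigma'}|\,\varepsilon_f(\sigma').
\end{aligned}$$

Multiply by $\pi(a|\tau,o)$ and sum over $(o,a)$. The first line contributes at most $\sum_\sigma|c^\tau_\sigma|g_f(\sigma)$. By (2), the second line is at most $U\|(\sum_\sigma c^\tau_\sigma p_\sigma-p_\tau)(o,a,\cdot)\|_\Pi$, so by (1) it contributes at most $U\operatorname{err}(\tau)$. By (2), the third line is at most $P(o|\tau)\,U\operatorname{err}(\tau oa)$. Therefore
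$$\begin{aligned}
\alpha\|W_h-W_{h+1}\|_\pi\le{}&\mathbb E^\pi\Big[\sum_\sigma|c^{\tau_h}_\sigma|g_f(\sigma)+U\operatorname{err}(\tau_h)\Big]\\
&+\mathbb E^\pi\Big[\sum_{\sigma}|c^{\tau_{h+1}}_{\sigma}|\varepsilon_f(\sigma)+U\operatorname{err}(\tau_{h+1})\Big].
\end{aligned} \tag{14}$$

Multiply (12) and (13) by $\alpha\le1$, and add (14) for all $h$. At each level, the $g_f$ term and the $\varepsilon_f$ term have weight at most $1$, and $\operatorname{err}$ has weight at most $2U$. By (5), the total is at most $\sum_h\mathbb E^\pi\bar\ell_f(\tau_h)$. ∎

### C.3 Proof of Lemma 8

This is the sphere-packing argument of coding theory. Let $\tau^1,\dots,\tau^n$ be a sequence in which no term is represented by its predecessors. We may assume $n\ge m$. For each $m$-element set $I\subseteq[n]$, put $p_I=\sum_{i\in I}p_{\tau^i}$ and $q_I=\sum_{i\in I}q_{\tau^i}$.

For $I\ne J$, the difference $p_I-p_J$ is a signed sum of at most $2m\le s+1$ terms. If its norm were at most $\xi$, the last of these terms would be represented by the others. So the points $p_I$ are more than $\xi$ apart. They lie in a ball of radius $m$ in a normed space of dimension at most $d$. Comparing volumes,
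$$(n/m)^m\le\binom nm\le(1+2m/\xi)^d.$$

Since $s+1\le k$, the regularity of $f^*$ shows that the points $q_I$ are more than $\alpha\xi$ apart. They lie in a ball of radius $mU$ in dimension at most $r$. The same comparison gives the second bound. ∎

### C.4 Proof of Lemma 9

We apply the bucket argument of Russo and Van Roy (2013) to auxiliary samples. Draw $x_t\sim\mu_t$ independently. Put $Z_t=\sum_{j<t}\ell_t(x_j)^2$ and $Z=\max_tZ_t$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(Z_t/(16U^2))\le\exp(2\Gamma/(16U^2))$. By Jensen's inequality,
$$\mathbb EZ\le2\Gamma+16U^2\ln K. \tag{15}$$

Process $x_1,\dots,x_K$ in order. Put $x_t$ in the first bucket whose current contents do not represent it, and call the index of this bucket $i(t)$. Such a bucket exists, because an empty set represents nothing when $\xi<1$. Each bucket receives at most $D$ points.

The points in the first bucket contribute at most $4UD$ to $\sum_t\bar\ell_t(x_t)$.

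If $i(t)\ge2$, then each of the first $i(t)-1$ buckets represents $x_t$ at time $t$. These buckets hold disjoint sets of earlier indices. In one of them, the sum of $\ell_t^2$ is therefore at most $Z/(i(t)-1)$. Use a representing sketch from that bucket in (5). By Cauchy–Schwarz,
$$\bar\ell_t(x_t)\le2U\xi+\sqrt{sZ/(i(t)-1)}.$$

Each value of $i(t)$ occurs at most $D$ times, so
$$\sum_{t:\,i(t)\ge2}(i(t)-1)^{-1/2}\le\sum_{j=1}^K\sqrt{D/j}\le2\sqrt{DK}.$$
Altogether, $\sum_t\bar\ell_t(x_t)\le4UD+2UK\xi+2\sqrt{sDKZ}$. Take expectations, and use $\mathbb E\sqrt Z\le\sqrt{\mathbb EZ}$ and (15). ∎
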